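# Sufficient Conditions for Learning Rate Transfer across LoRA Ranks and to Full Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximal-Update Adaptation (μA) rules of Chen, Villar and Hayou give the LoRA learning rate $\eta$ at which feature updates have order one, in terms of the width $n$, rank $r$ and multiplier $\alpha$. The rules are derived for one layer, one sample and SignSGD, and they are only necessary conditions for learning rate transfer. We study whether they are sufficient, in the same fixed-horizon regime, and find that the answer depends on the initialization.

For Init[A] the rule is sufficient. Under smoothness and non-degeneracy conditions, the loss as a function of $\eta\sqrt{\alpha rn}$ converges to a rank-free curve. This holds for Adam, minibatches and several adapted layers, with an error bound that does not grow with width.

For Init[B] the rule is not sufficient. On strongly convex losses, and for $\alpha\gg r/n$, the best learning rate has order $\alpha^{-1}r^{1/2}n^{-3/2}$. When $r\ll n$, it has the same order as for full finetuning if and only if $\alpha\asymp\sqrt{r/n}$, which excludes the μA choice $\alpha=1$. For least squares with Gaussian residuals, $\alpha=\sqrt{r/n}$ reproduces the whole learning rate sweep of full finetuning.

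## 1 Introduction

Low-Rank Adaptation (LoRA) [1] trains a correction $\alpha BA$ of rank $r$ to a frozen $n\times n$ weight matrix. One factor starts at zero and the other is random: $A$ is random under Init[A], and $B$ is random under Init[B]. A learning rate sweep is most useful if its result can be reused at another rank, or for full finetuning (FFT).

Chen, Villar and Hayou [2] approach this problem through the size of the feature update $\Delta Z_B^t$. Their main results (Theorems 4.3 and 4.5 there) give the orders $\max\{\eta\alpha r,\eta^2\alpha rn\}$ for Init[A] and $\max\{\eta\alpha n,\eta^2\alpha nr\}$ for Init[B]. Setting these to one yields $\eta\asymp(\alpha rn)^{-1/2}$ for Init[A]. For Init[B] with $\alpha=1$ it yields $\eta\asymp1/n$, which is also the FFT scale. They leave sufficient conditions for transfer as an open problem.

The size of an update does not determine its effect on the loss, because the update may be nearly orthogonal to the gradient. We therefore ask: *does the loss-minimizing learning rate follow the μA rules?* To answer this we track the training trajectory itself. Our contributions are the following.

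- **Init[A].** We identify the limit of the features and the loss at the μA scale, and deduce transfer across ranks and multipliers (Theorem 4.3, Corollary 4.4). The pretrained weights need not be random.
- **Exact dynamics.** In the setting of [2], we reduce Init[A] exactly to a rank-one recursion, for any loss and horizon (Proposition 4.6). This corrects the term-by-term orders stated there.
- **Init[B].** We locate the optimal learning rate among all $\eta>0$ (Theorem 4.8) and characterize the multipliers for which it has the FFT order (Corollary 4.9). For least squares we prove transfer to FFT including constants (Theorem 4.10).

## 2 Related Works

**Feature scaling for LoRA.** The analysis in [2] extends the fixed-rank arguments of Hayou, Ghosh and Yu [3, 4]. Liao and Yu [5] split the adapter into a trained part and a part carried by the random initialization, and we use the same split. They also observe that sums over the rank index may scale as $r$ or as $\sqrt r$, and they take the exponent as a hypothesis. Schulman et al. [6] argue informally that with $\alpha=1/r$ the adapter is an average of identically distributed rank-one terms. This is the starting point of our Init[A] proof. Exact rescaling symmetries of LoRA hyperparameters appear in [6, 7]. To our knowledge, none of these works proves convergence of the loss curve as the rank grows.

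**Random projections and the multiplier.** LoRA with a frozen Gaussian factor acts as a random projection of the gradient [8]. Malekmohammadi et al. [9] show that the resulting signal-to-noise ratio is about $r/n$, and observe that the best learning rate then increases with rank. Our Init[B] results rest on the same geometry, but both factors are trained and the optimum is located rigorously. Zhang et al. [10] choose the Init[A] multiplier by matching the initial curvature to that of FFT.

**Limits and transfer proofs.** Learning rate transfer across width is proved for linear networks in [11], and its speed is studied in [12]. Yang and Littwin [13] derive infinite-width limits for entrywise optimizers. Our coupling argument is a form of propagation of chaos [14, 15], with rank-one components as particles. The added difficulty is that the limit is singular: the initialization becomes negligible in size, yet it sets the direction of the first two steps.

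## 3 Setup and Definitions

### 3.1 LoRA Layers and Optimizer

For $S,S'\in\mathbb R^{p\times q}$, vectors included, we use normalized inner products and norms:
$$\langle S,S'\rangle=\tfrac1{pq}\textstyle\sum S_{ik}S'_{ik},\qquad \|S\|=\langle S,S\rangle^{1/2},\qquad \|S\|_1=\tfrac1{pq}\sum|S_{ik}|.$$
The norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the usual ones.

**Definition 3.1 (Adapted network).** The network has $L$ adapted layers with weights $W^{\star,\ell}+\Delta^\ell\in\mathbb R^{n\times n}$. LoRA sets $\Delta^\ell=\alpha B^\ell A^\ell$, with $B^\ell\in\mathbb R^{n\times r}$, $A^\ell\in\mathbb R^{r\times n}$ and $3\le r\le n$. FFT trains $\Delta^\ell$ directly from zero. The two initializations are:

- Init[A]: $A_0$ has i.i.d. $\mathcal N(0,1/n)$ entries and $B_0=0$.
- Init[B]: $B_0$ has i.i.d. $\mathcal N(0,1/r)$ entries and $A_0=0$.

Step $t$ uses a batch of $m$ samples, fixed in advance, with loss $\mathcal L_t(\Delta)$. Batch $T+1$ is used for evaluation. Let $X_t^\ell(\Delta)\in\mathbb R^{n\times m}$ be the input of layer $\ell$. Let $D_t^\ell(\Delta)$ be the gradient of $\mathcal L_t$ in that layer's output, for the normalized inner product. Then
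$$\nabla_{\Delta^\ell}\mathcal L_t=\tfrac1n\Gamma_t^\ell,\qquad \Gamma_t^\ell=\tfrac1mD_t^\ell(X_t^\ell)^\top .$$
We omit $\ell$ when possible. The LoRA features are $Z_B^t=\Delta_tX_{t+1}(\Delta_t)$.

For a fixed input $x$, put $Z_A^t=A_tx$. As in [2, 3], $Z_B^t-Z_B^{t-1}$ is the sum of
$$\delta^1_t=\alpha B_{t-1}(Z_A^t-Z_A^{t-1}),\quad \delta^2_t=\alpha(B_t-B_{t-1})Z_A^{t-1},\quad \delta^3_t=\alpha(B_t-B_{t-1})(Z_A^t-Z_A^{t-1}).$$

**Definition 3.2 (Optimizer).** Let $c_{ts}(\beta)=(1-\beta)\beta^{t-s}/(1-\beta^t)$. For a scalar gradient history $g=(g_1,\dots,g_t)$, put
$$|g|_t=\Big(\sum_{s\le t}c_{ts}(\beta_2)g_s^2\Big)^{1/2},\qquad \Psi_t(g)=\frac{\sum_{s\le t}c_{ts}(\beta_1)g_s}{|g|_t},$$
with $0^0=1$ and $0/0=0$. At step $t$ each trainable entry moves by $-\eta\omega_t\Psi_t(g)$, where $\omega_t\in(0,1]$ is a fixed schedule. We allow $0\le\beta_1<\sqrt{\beta_2}<1$, which is Adam [16] with $\epsilon=0$. We also allow $\beta_1=\beta_2=0$, which is SignSGD.

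The horizon $T$ is fixed, as in [2]. Constants $c,C>0$ may change from line to line. They depend on $T$, $L$, the optimizer and the constants in the hypotheses, but never on $n,m,r,\alpha$ or $\eta$.

### 3.2 The Rank-Free Limit

**Definition 3.3 (Limit dynamics).** Fix $\lambda>0$. For each layer take $\xi\sim\mathcal N(0,I_n)$ and $a_0=b_0=0\in\mathbb R^n$. Define recursively
$$\bar\Delta_t=\tfrac{\lambda^2}{n}\,\mathbb E[b_ta_t^\top].$$
Write $X_t,D_t,\Gamma_t$, without an argument, for the signals on batch $t$ at $\bar\Delta_{t-1}$. Put
$$g_t^A=\tfrac1n\Gamma_t^\top b_{t-1},\qquad g_t^B=\tfrac1n\Gamma_ta_{t-1},\qquad \tilde g_t^B=\tfrac1{\sqrt n}\Gamma_t\xi .$$
The histories are $h_t^A=(g_s^A)_{s\le t}$ and
$$h_t^B=(\tilde g_s^B)_{s\le t}\ \text{ for }t\le2,\qquad h_t^B=(g_s^B)_{s\le t}\ \text{ for }t\ge3 .$$
The updates, applied entrywise, are
$$a_t=a_{t-1}-\omega_t\Psi_t(h_t^A),\qquad b_t=b_{t-1}-\omega_t\Psi_t(h_t^B).$$

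The trajectory $\bar\Delta_t$ is deterministic. It depends on the pretrained model, the data and $\lambda$, but not on $r$ or $\alpha$. Note that $a_1=0$, $\bar\Delta_1=0$ and $g_1^A=g_1^B=g_2^B=0$.

## 4 Sufficient Conditions for Transfer

### 4.1 Init[A] Analysis

**Assumption 4.1 (Width-free regularity).** For all $\ell$ and $t\le T+1$, we have $\|X_t^\ell\|,\|D_t^\ell\|\le K$. Moreover, for every $R$ there is a $K_R$ such that, if $\max_k\|\Delta^k\|_{\rm op}\le R$ and $E^k=\Delta^k-\bar\Delta^k_{t-1}$, then
$$\|X_t^\ell(\Delta)-X_t^\ell\|\le K_R\sum_{k<\ell}\|E^kX_t^k\|,$$
$$|\mathcal L_t(\Delta)-\mathcal L_t(\bar\Delta_{t-1})|+\|D_t^\ell(\Delta)-D_t^\ell\|\le K_R\Big(\sum_k\|E^kX_t^k\|+\sum_{k\ge2}\|E^k\|_{\rm op}\Big).$$

For $L=1$ it suffices that the inputs and the initial gradient be bounded and that the loss have a Lipschitz gradient in the layer output. Lemma A.2 treats multilayer perceptrons.

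**Assumption 4.2 (Non-degenerate gradients).** Let $i$ be a uniformly random coordinate, independent of $\xi$. In every layer and for all $s>0$,
$$\mathbb P\big(|h_{t,i}|_t\le s\big)\le K(\sqrt s+n^{-1/2}),$$
for $h=h^B$ with $1\le t\le T$, and for $h=h^A$ with $2\le t\le T$.

This controls the discontinuity of $\Psi_t$ at zero. Proposition 4.5 below gives a simpler sufficient condition for Adam.

**Theorem 4.3 (Init[A]).** Let $0<\alpha\le1$ and $\lambda\in[1/\Lambda,\Lambda]$, and train with $\eta=\lambda(\alpha rn)^{-1/2}$. Set
$$\rho=\sqrt{\frac{\alpha r}{n}},\qquad \varepsilon=\sqrt{\frac{\log r}{r}}+\begin{cases}\rho,&L=1,\\ \sqrt\alpha,&L\ge2.\end{cases}$$
Suppose that Assumptions 4.1 and 4.2 hold and $\varepsilon\le1$. Then, with probability at least $1-C/r$, for every layer and every $t\le T$,
$$\|Z_B^t-\bar\Delta_tX_{t+1}\|+|\mathcal L_{t+1}(\Delta_t)-\mathcal L_{t+1}(\bar\Delta_t)|\le C\varepsilon^{\nu},\qquad \nu=5^{-T}.$$

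**Corollary 4.4 (Transfer across ranks and multipliers).** Let $\mathcal G\subset[1/\Lambda,\Lambda]$ be a finite grid on which the assumptions hold. Consider two configurations $(r,\alpha)$ and $(r',\alpha')$ as in Theorem 4.3, on the same model and data. Let $J(\lambda)$ and $J'(\lambda)$ be their final evaluation losses. With probability at least $1-C|\mathcal G|(1/r+1/r')$, every minimizer $\lambda^\star$ of $J$ on $\mathcal G$ satisfies
$$J'(\lambda^\star)\le\min_{\mathcal G}J'+C(\varepsilon^\nu+\varepsilon'^{\,\nu}).$$
If the best grid point of the limit curve beats all others by more than this error, both sweeps select it.

**Interpretation of Corollary 4.4.**

*The μA rule is sufficient.* A rate $\eta$ tuned at $(r,\alpha)$ should be replaced by $\eta\sqrt{\alpha r/(\alpha'r')}$. For $\alpha=r^{-\gamma}$ with $\gamma>0$, the error vanishes as $r\to\infty$, uniformly over all widths $n\ge r$ and for any fixed number of layers. For $\alpha=1$ and one layer, it vanishes when $1\ll r\ll n$.

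*The condition $\rho\to0$ is needed.* For one layer and one sample, $Z_B^1=-\omega_1\lambda\rho\,\|A_0x\|_1\operatorname{sign}(D_1)$, while the limit is zero.

Call $S\in\mathbb R^{n\times m}$ *$K$-spread* if, for every $v\in\mathbb R^m$ with $\|v\|=1$ and every $s>0$, at most a fraction $K(s+n^{-1/2})$ of the entries of $Sv/m$ have modulus at most $s$. For $m=1$ this holds when all entries of $S$ have modulus at least $1/K$. It is thus a batch version of the order-one signal assumption of [2].

**Proposition 4.5 (Three steps suffice for Adam).** Let $\beta_2>0$, $T\ge3$ and $n\ge16K^2$, and let Assumption 4.1 hold. Suppose that the first three batches coincide and that $X_1,D_1,D_3$ are $K$-spread in every layer. If $L\ge2$, suppose also the warm-up condition $\lambda^2\omega_2\le c_0$, where $c_0>0$ depends only on $K,K_1,L,\beta_1,\beta_2$.

Then Assumption 4.2 holds, with a larger constant. The limit is also non-trivial: $\langle D_1,\bar\Delta_2X_1\rangle\le-c\lambda^2$.

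In the setting of [2], an exact description is available without either assumption.

**Proposition 4.6 (Exact rank-one dynamics).** Take $L=m=1$, a fixed input $x\neq0$, SignSGD, $\omega_t\equiv1$ and arbitrary differentiable losses. Put
$$\lambda=\eta\sqrt{\alpha rn},\qquad\kappa=\eta n\|x\|_1,\qquad z=A_0x,\qquad\mu=\|z\|_1/\kappa .$$
The event that $0<|z_j|<\kappa$ for all $j$ has probability at least $1-2r\exp(-\kappa^2/(2\|x\|^2))$. On this event, for every $t\ge0$,
$$Z_B^t=\lambda^2\|x\|_1(k_t+\mu)\,w_t .$$
Here $k_0=0$ and $w_0=0$ and, with $\hat D_t=D_t(\Delta_{t-1})$,
$$k_t=k_{t-1}-\operatorname{sign}\langle w_{t-1},\hat D_t\rangle,\qquad w_t=w_{t-1}-\operatorname{sign}(k_{t-1}+\tfrac12)\operatorname{sign}(\hat D_t).$$
Furthermore,
$$\frac{(\delta^1_t,\delta^2_t,\delta^3_t)}{\lambda^2\|x\|_1}=\Big((k_t-k_{t-1})w_{t-1},\ (k_{t-1}+\mu)(w_t-w_{t-1}),\ (k_t-k_{t-1})(w_t-w_{t-1})\Big).$$

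**Interpretation of Proposition 4.6.** The rank affects the features only through $\lambda$ and the scalar $\mu$. When $\lambda\asymp1$ and $x$ has order-one entries, the event is likely as soon as $\rho\sqrt{\log r}\to0$.

Suppose that $\hat D_1$ and $\hat D_2$ have no zero entries and that $\langle w_1,\hat D_2\rangle\ne0$. Then every entry of $\delta_2^1$ and $\delta_2^3$ has modulus exactly $\lambda^2\|x\|_1$. Corollary 4.4 of [2] assigns these terms the order $r^{-1/2}$ and concludes that $A$ is effectively frozen. That derivation treats $B_{t-1}$ as an i.i.d. Gaussian matrix and the relevant sign vectors as independent, whereas $B_{t-1}$ has rank at most one here. The learning rate rule of [2] is unaffected, but updates of $A$ contribute at leading order.

### 4.2 Init[B] Analysis

We now take $L=1$ and a fixed batch $X$ of any size, so that $\mathcal L(\Delta)=f(\Delta X)$.

**Assumption 4.7 (Curved loss).** For the normalized inner product, $f$ is $1/K$-strongly convex and has a $K$-Lipschitz gradient. With $D=\nabla f(0)$ and $\Gamma=DX^\top/m$, we have $\|X\|,\|D\|\le K$ and $\|\Gamma\|_1\ge1/K$.

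Let $\mathcal R_t(\eta)=f(0)-f(\Delta_tX)$ be the loss reduction after $t$ steps. The sweeps in [2] use a smoothed training loss. Accordingly we set $\mathcal R=\sum_{t=1}^T\pi_t\mathcal R_t$, for fixed weights $\pi_t>0$ that sum to one. We call $\eta$ *near-optimal* if $\mathcal R(\eta)\ge\frac12\sup_{\eta'>0}\mathcal R(\eta')$.

**Theorem 4.8 (Init[B]).** Let Assumption 4.7 hold, let $r\le n/16$ and $\alpha>0$, and put $\tau=\sqrt{r/n}$. With probability at least $1-Ce^{-cr}$, the following hold.

1. For all $\eta>0$ and all $t\ge1$, we have $\mathcal R_t(\eta)\le C\big(r/n+(t\eta r)^2\big)$. This $C$ depends only on $K,\beta_1,\beta_2$.
2. Every near-optimal $\eta$ satisfies $\eta n\ge c\tau/(\alpha+\tau^2)$.
3. If $\alpha\ge Cr/n$, then $cr/n\le\sup\mathcal R\le Cr/n$, and every near-optimal $\eta$ satisfies
$$c\,\frac{r^{1/2}}{\alpha n^{3/2}}\le\eta\le C\,\frac{r^{1/2}}{\alpha n^{3/2}} .$$
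Above this range, $\mathcal R(\eta)<0$.

For FFT, $c\le\sup\mathcal R\le C$, and every near-optimal $\eta$ lies in $[c/n,C/n]$.

**Corollary 4.9 (Which multiplier matches FFT).** Let $r\to\infty$ and $r/n\to0$. With probability tending to one, the near-optimal learning rates of Init[B] have the same order as those of FFT if and only if $\alpha\asymp\sqrt{r/n}$. For $\alpha=1$, any $\eta\asymp1/n$ eventually gives $\mathcal R(\eta)<0$.

For least squares, the correspondence with FFT holds including constants.

**Theorem 4.10 (Transfer to full finetuning).** Let $f(U)=\frac12\|U-Y\|^2$, where the rows of the residual $Y$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $B_0$. Suppose that $\|X\|\le K$, that $\operatorname{tr}\Sigma\le K^2m$, and that every row $x_k$ of $X$ satisfies $x_k^\top\Sigma x_k\ge m^2/K^2$. Suppose also that $\beta_2>0$ or $m=1$. Let $0<\lambda\le\Lambda$ and
$$\varepsilon=\sqrt{\frac rn}+\frac r{\alpha n}+\sqrt{\frac{\log r}r}\le1 .$$
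Then, with probability at least $1-C/r$, for every $t\le T$,
$$\left|\frac nr\,\mathcal R_t^{\rm Init[B]}\!\left(\frac{\sqrt{r/n}}{\alpha}\cdot\frac\lambda n\right)-\mathcal R_t^{\rm FFT}\!\left(\frac\lambda n\right)\right|\le C\varepsilon^{\nu},\qquad\nu=5^{-T}.$$

**Interpretation of Theorems 4.8 and 4.10.**

*A proxy for FFT.* With $\alpha=\sqrt{r/n}$, the two runs in Theorem 4.10 use the same learning rate. The LoRA sweep is then asymptotically the FFT sweep multiplied by $r/n$. On a fixed finite grid, the rate that is best for LoRA is within $C\varepsilon^\nu$ of the best loss for FFT.

*Maximal updates can be unproductive.* At $\alpha=1$ and $\eta\asymp1/n$, the first feature update has order one, as [2] states. It lies in a random $r$-dimensional subspace, however, and is nearly orthogonal to the gradient. Remark A.3 shows that this failure depends neither on strong convexity nor on smoothing the loss.

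*Long runs.* The experiments of [2] find transfer at $\alpha=1$ after many steps, and our results do not contradict them. By part 1 of Theorem 4.8, an order-one loss reduction at $\eta\asymp1/n$ takes at least of order $n/r$ steps. For the losses considered here, an explanation of that observation must therefore go beyond a fixed horizon.

## 5 Conclusion and Limitations

At a fixed horizon, order-one feature updates lead to learning rate transfer under Init[A], but not in general under Init[B]. For Init[B] on strongly convex losses, the multiplier that matches FFT is $\sqrt{r/n}$.

The results have several limitations. The exponent $5^{-T}$ is conservative, so the error bounds are asymptotic in nature. Theorem 4.3 assumes non-degeneracy and concerns a bounded window of $\lambda$. It does not give convergence at $\alpha=1$ when several layers are adapted or when $r\asymp n$. The Init[B] results treat one layer and one batch, and the match of constants uses Gaussian residuals. We omit weight decay and Adam's $\epsilon$, and we report no experiments.

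## Appendix A. Proofs

### A.1 Preliminaries

For $P\in\mathbb R^{p\times k}$ and $S\in\mathbb R^{k\times q}$, the normalized norms satisfy
$$\|PS\|\le k\|P\|\|S\|,\qquad \|PS\|\le\sqrt{k/p}\,\|P\|_{\rm op}\|S\|,\qquad \|P\|_{\rm op}\le\sqrt{pk}\,\|P\|.\tag{1}$$

We use three standard facts. Below, $Q$ is an $n\times r$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries.

**(F1)** A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2b^2}$ [17].

For a fixed $S\in\mathbb R^{n\times q}$, (1) shows that $\|Q^\top S\|$ and $\|Q^\top S\|_1$ are $\|S\|/\sqrt r$-Lipschitz functions of $\sqrt n\,Q$. Their means satisfy $\mathbb E\|Q^\top S\|\le\|S\|$ and $\mathbb E\|Q^\top S\|_1\ge\sqrt{2/\pi}\,\|S\|_1$.

**(F2)** With probability at least $1-2e^{-ns^2/2}$, all singular values of $Q$ are within $\sqrt{r/n}+s$ of $1$ [18].

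**(F3)** An average of $r$ i.i.d. Euclidean vectors of length at most $b$ is within $Cb\sqrt{\log r/r}$ of its mean with probability at least $1-2/r$, for an absolute $C$. This follows from the variance bound and McDiarmid's inequality. The same holds for real variables with sub-Gaussian norm at most $b$ [17].

### A.2 Auxiliary Lemmas

**Lemma A.1 (The update map).** There is an $M=M(\beta_1,\beta_2)$ such that, for all $t$:

(a) $|\Psi_t|\le M$, $\ \Psi_t(bg)=\Psi_t(g)$ for $b>0$, and $\Psi_t(h,\dots,h)=\operatorname{sign}h$.

(b) $|g|_t\,|\Psi_t(g')-\Psi_t(g)|\le2M|g'-g|_t$.

(c) Let $G,G'$ be histories of matrices with $\max_s\|G'_s-G_s\|\le Cd$. Suppose that at most a fraction $Cd^{2/5}$ of the entries satisfy $|G|_t\le d^{4/5}$. Then $\|\Psi_t(G')-\Psi_t(G)\|\le C'd^{1/5}$.

*Proof.* Let $\mathfrak m(g)$ be the numerator of $\Psi_t(g)$. We claim that $|\mathfrak m(g)|\le M|g|_t$. For SignSGD this holds with $M=1$. For Adam it follows from Cauchy–Schwarz and
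$$\sum_s\frac{c_{ts}(\beta_1)^2}{c_{ts}(\beta_2)}\le\frac1{(1-\beta_2)(1-\beta_1^2/\beta_2)}=:M^2 .$$
The rest of (a) follows from homogeneity and $\sum_sc_{ts}=1$.

Part (b) follows from the triangle inequality for the seminorm $|\cdot|_t$ and the identity
$$|g|_t\big(\Psi_t(g')-\Psi_t(g)\big)=\mathfrak m(g'-g)+\Psi_t(g')\big(|g|_t-|g'|_t\big).$$

For (c), use (a) on the exceptional entries and (b) on the others. The mean squared difference is at most $4M^2(Cd^{2/5}+C^2d^2/d^{8/5})$. ∎

**Lemma A.2 (Multilayer perceptrons).** Let $H^\ell=(W^{\star,\ell}+\Delta^\ell)X^\ell$, $X^{\ell+1}=\phi(H^\ell)$ and $\mathcal L_t=f_t(H^L)$, and let $\lambda\le\Lambda$. Suppose that the following are at most $K'$:

- $\|W^{\star,\ell}\|_{\rm op}$, $\|X_t^1\|$, $|\phi(0)|$ and $\|\nabla f_t(0)\|$;
- the Lipschitz constants of $\phi$, $\phi'$ and $\nabla f_t$;
- for $\ell<L$, the moduli of the entries of the backward signal $U^\ell=(W^{\star,\ell+1}+\bar\Delta_{t-1}^{\ell+1})^\top D_t^{\ell+1}$.

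Then Assumption 4.1 holds.

*Proof.* By Lemma A.1(a), $\|\bar\Delta_t\|_{\rm op}\le\lambda^2M^2T^2$. Induction over layers then bounds $\|X_t^\ell\|$ and $\|D_t^\ell\|$.

Mark quantities evaluated at $\Delta$ with hats, and put $\hat W^\ell=W^{\star,\ell}+\Delta^\ell$. Then
$$\hat H^\ell-H^\ell=\hat W^\ell(\hat X^\ell-X^\ell)+E^\ell X^\ell .$$
Forward induction gives the required bounds on $\hat X^\ell-X^\ell$, on the loss and on $\hat D^L-D^L$. For $\ell<L$,
$$\hat D^\ell-D^\ell=\big(\phi'(\hat H^\ell)-\phi'(H^\ell)\big)\odot U^\ell+\phi'(\hat H^\ell)\odot\big[(\hat W^{\ell+1})^\top(\hat D^{\ell+1}-D^{\ell+1})+(E^{\ell+1})^\top D^{\ell+1}\big].$$
Backward induction gives the remaining bound. ∎

### A.3 Init[A]: Theorems and Corollaries

**Proof of Theorem 4.3.**

*Step 1: normalization and coupling.* Write $B_t=\eta\hat{\mathsf B}_t$ and $A_t=A_0+\eta\hat{\mathsf A}_t^\top$. The matrices $\hat{\mathsf A}_t,\hat{\mathsf B}_t\in\mathbb R^{n\times r}$ have entries bounded by $MT$. Since $\alpha\eta=\lambda\rho/r$,
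$$\Delta_t=\frac{\lambda^2}{nr}\hat{\mathsf B}_t\hat{\mathsf A}_t^\top+N_t,\qquad N_t=\frac{\lambda\rho}r\hat{\mathsf B}_tA_0 .$$
By (1),
$$\|N_tS\|\le C\rho\|A_0S\|,\qquad \|N_t\|_{\rm op}\le C\sqrt\alpha\,\|A_0\|_{\rm op}.\tag{2}$$

Let $\hat X_t,\hat D_t,\hat\Gamma_t$ be the signals on batch $t$ at $\Delta_{t-1}$. Since $\eta n=\lambda/\rho$, the gradients in $A^\top$ and $B$ equal $\alpha\eta$ times
$$\hat{\mathsf G}_t^A=\tfrac1n\hat\Gamma_t^\top\hat{\mathsf B}_{t-1},\qquad \hat{\mathsf G}_t^B=\tfrac1n\hat\Gamma_t\hat{\mathsf A}_{t-1}+\tfrac\rho\lambda\hat\Gamma_tA_0^\top .$$
By Lemma A.1(a), the optimizer may be run on these matrices instead.

Let $\xi_j/\sqrt n$ be row $j$ of $A_0$. Run Definition 3.3 with $\xi=\xi_j$ for each $j\le r$. Collect the resulting vectors as the columns of $\mathsf A_t,\mathsf B_t,\mathsf G_t^A,\mathsf G_t^B,\tilde{\mathsf G}_t^B$. These $r$ copies are i.i.d., because $\bar\Delta$ is deterministic. Also $\tilde{\mathsf G}_t^B=\frac1mD_t(A_0X_t)^\top$. Put
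$$e_t=\sum_\ell\big(\|\hat{\mathsf A}_t^\ell-\mathsf A_t^\ell\|+\|\hat{\mathsf B}_t^\ell-\mathsf B_t^\ell\|\big),\qquad d_t=\varepsilon^{5^{-t}} .$$
The sequence $d_t$ is nondecreasing and lies in $[\varepsilon,1]$. We will show that $e_t\le Cd_t$.

*Step 2: a likely event.* With probability at least $1-C/r$, the following hold for all layers and steps.

- (E1) $\|A_0\|_{\rm op}\le3$ and $\|A_0X_t\|\le2K$.
- (E2) $\|\frac{\lambda^2}{nr}\mathsf B_t\mathsf A_t^\top-\bar\Delta_t\|_F\le C\varepsilon$.
- (E3) For $2\le t\le T$ and each of the two reference histories at step $t$, at most a fraction $Cd_{t-1}^{2/5}$ of the $nr$ entries satisfy $|h|_t\le d_{t-1}^{4/5}$.

Event (E1) follows from (F1) and (F2), since $X_t$ is deterministic. Event (E2) is (F3) for the matrices $\lambda^2b_ta_t^\top/n$, whose Frobenius norms are at most $\lambda^2M^2T^2$. In (E3), the fraction is an average of $r$ i.i.d. variables in $[0,1]$. Their mean is at most $K(d_{t-1}^{2/5}+n^{-1/2})$ by Assumption 4.2. Apply (F3) and use $n^{-1/2}\le\varepsilon\le d_{t-1}^{2/5}$. We work on this event from now on.

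*Step 3: from factors to signals.* By (1), (2), (E1) and $\alpha\le1$, we have $\|\Delta_t\|_{\rm op}\le C$. By (1) and (E2),
$$\Delta_t-\bar\Delta_t=F_t+N_t,\qquad\|F_t\|_{\rm op}\le C(e_t+\varepsilon).$$
Since $\rho\le\sqrt\alpha$, we have $\rho\le\varepsilon$ for every $L$. So (2) and (E1) give
$$\|(\Delta_t-\bar\Delta_t)X_{t+1}\|\le C(e_t+\varepsilon).\tag{3}$$
If $L\ge2$, then $\sqrt\alpha\le\varepsilon$, and also $\|\Delta_t-\bar\Delta_t\|_{\rm op}\le C(e_t+\varepsilon)$. If $L=1$, Assumption 4.1 involves no operator-norm term. In both cases it yields
$$\|\hat X_{t+1}-X_{t+1}\|+\|\hat D_{t+1}-D_{t+1}\|+|\mathcal L_{t+1}(\Delta_t)-\mathcal L_{t+1}(\bar\Delta_t)|\le C(e_t+\varepsilon).\tag{4}$$
As $e_t\le C$, the hatted signals have bounded norm. Hence $\|\hat\Gamma_{t+1}-\Gamma_{t+1}\|\le C(e_t+\varepsilon)$.

*Step 4: the first two steps.* At $t=1$ we have $\hat{\mathsf G}_1^A=0$ and $\hat{\mathsf G}_1^B=(\rho/\lambda)\tilde{\mathsf G}_1^B$. Therefore $e_1=0$, $\hat{\mathsf A}_1=0$ and $\Delta_1=N_1$.

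If $L=1$, then $\hat X_2=X_2$. If $L\ge2$, then (2) and the first inequality of Assumption 4.1 give $\|\hat X_2-X_2\|\le C\rho$, and so
$$\|A_0(\hat X_2-X_2)\|\le3\sqrt{n/r}\cdot C\rho=3C\sqrt\alpha\le3C\varepsilon .$$
In both cases,
$$\big\|\tfrac\lambda\rho\hat{\mathsf G}_2^B-\tilde{\mathsf G}_2^B\big\|\le\|\hat D_2-D_2\|\,\|A_0X_2\|+\|\hat D_2\|\,\|A_0(\hat X_2-X_2)\|\le C\varepsilon .$$
Step 3 also gives $\|\hat{\mathsf G}_2^A-\mathsf G_2^A\|\le C\varepsilon$. Multiply the two-step history of $B$ by $\lambda/\rho$, which does not change the update. Lemma A.1(c) with $d=d_1$, together with (E3), gives $e_2\le Cd_2$.

*Step 5: later steps.* Let $t\ge3$ and assume $e_s\le Cd_s$ for all $s<t$. For every $s\le t$, (1), (E1) and (4) give
$$\rho\|\hat\Gamma_sA_0^\top\|\le C\rho\|A_0\hat X_s\|\le C\big(\rho+\sqrt\alpha\,\|\hat X_s-X_s\|\big)\le C(e_{s-1}+\varepsilon).$$
Combining this with Step 3 and $\lambda\ge1/\Lambda$,
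$$\|\hat{\mathsf G}_s^A-\mathsf G_s^A\|+\|\hat{\mathsf G}_s^B-\mathsf G_s^B\|\le C(e_{s-1}+\varepsilon)\le Cd_{t-1}.$$
This includes $s=1,2$, for which $\mathsf G_s^B=0$. Lemma A.1(c) and (E3) give $e_t\le e_{t-1}+Cd_{t-1}^{1/5}\le Cd_t$, which closes the induction.

The loss bound now follows from (4). The feature bound follows from (3), (4) and
$$Z_B^t-\bar\Delta_tX_{t+1}=\Delta_t(\hat X_{t+1}-X_{t+1})+(\Delta_t-\bar\Delta_t)X_{t+1}.\qquad∎$$

**Proof of Corollary 4.4.** By a union bound, $J$ and $J'$ are within $C\varepsilon^\nu$ and $C\varepsilon'^{\,\nu}$, respectively, of the same function $\lambda\mapsto\mathcal L_{T+1}(\bar\Delta_T)$ on all of $\mathcal G$. Both claims follow. ∎

**Proof of Proposition 4.5.** Take $s=1/(4K)$ in the definition of spread. Since $n\ge16K^2$, at least half of the entries exceed $s$ in modulus. Thus a $K$-spread matrix $S$ satisfies
$$\|Sv/m\|_1\ge\|v\|/(8K)\quad\text{for all }v\in\mathbb R^m.\tag{5}$$
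Write $X=X_1=X_2$ and $D=D_1=D_2$. Since $\beta_2>0$, we have $|g|_t\ge c|g_s|$ for all $s\le t\le T$. It therefore suffices to prove the small-ball bound for the entries of $\tilde g_1^B$, $g_2^A$ and $g_3^B$, and only for thresholds $s\le1$.

*The vector $\tilde g_1^B$.* Let $D_{(i)}\in\mathbb R^m$ be row $i$ of $D$. Entry $i$ of $\tilde g_1^B$ is a centered Gaussian with standard deviation $\|XD_{(i)}/m\|\ge\|D_{(i)}\|/(8K)$. For any $v$ with $\|v\|=1$ we have $\|D_{(i)}\|\ge|(Dv)_i|/m$. Hence at most a fraction $K(\sqrt s+n^{-1/2})$ of the rows have $\|D_{(i)}\|\le\sqrt s$. For each other row, the entry lies in $[-s,s]$ with probability at most $8K\sqrt s$.

*The vector $g_2^A$.* Put $\zeta=X^\top\xi/\sqrt n$, which is almost surely nonzero, and $y=D^\top b_1/n$. Then $b_1=-\omega_1\operatorname{sign}(D\zeta)$, and (5) gives
$$-\langle y,\zeta\rangle=\omega_1\|D\zeta/m\|_1\ge\omega_1\|\zeta\|/(8K).$$
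So $\|y\|\ge\omega_1/(8K)$. Since $g_2^A=Xy/m$, the bound follows from the spread of $X$, conditionally on $\xi$.

*The vector $g_3^B$.* We have $a_2=-\omega_2\psi\operatorname{sign}(Xy)$ with $\psi=\Psi_2(0,1)>0$. For $z=X^\top a_2/n$,
$$-\langle z,y\rangle=\omega_2\psi\|Xy/m\|_1,$$
so $\|z\|\ge\omega_2\psi/(8K)$ by (5). Let $z'=X_3^\top a_2/n$. Then $\|z'-z\|\le\omega_2\psi\|X_3-X\|$.

If $L=1$, then $X_3=X$. If $L\ge2$, we use $\|\bar\Delta_2\|_{\rm op}\le2M^2c_0$. For small $c_0$, Assumption 4.1 with $t=2$ and $R=1$ gives
$$\|X_3-X\|\le2K_1LKM^2c_0\le1/(16K).$$
In both cases $\|z'\|\ge\omega_2\psi/(16K)$. Since $g_3^B=D_3z'/m$, the bound follows from the spread of $D_3$.

Finally, $\tilde g_2^B=\tilde g_1^B$ gives $b_2=(1+\omega_2/\omega_1)b_1$. Therefore
$$\langle D,\bar\Delta_2X\rangle=-\lambda^2(1+\omega_2/\omega_1)\,\omega_2\psi\,\mathbb E\|g_2^A\|_1\le-c\lambda^2,$$
by (5) and the lower bound on $\|y\|$. ∎

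**Proof of Proposition 4.6.** The entries of $z$ are $\mathcal N(0,\|x\|^2)$, which gives the probability bound. Let $\sigma=\operatorname{sign}(z)$. We show by induction that
$$B_t=\eta w_t\sigma^\top,\qquad Z_A^t=z+\kappa k_t\sigma .$$
Both hold at $t=0$. Assume that they hold at $t-1$.

Since $k_{t-1}$ is an integer and $0<|z_j|<\kappa$, we have $\operatorname{sign}(Z_A^{t-1})=\operatorname{sign}(k_{t-1}+\frac12)\,\sigma$. The gradient in $B$ is a positive multiple of $\hat D_t(Z_A^{t-1})^\top$, which gives the update of $w_t$.

The gradient in $A$ is a positive multiple of $\langle w_{t-1},\hat D_t\rangle\,\sigma x^\top$. Its entrywise sign, applied to $x$, equals $\operatorname{sign}\langle w_{t-1},\hat D_t\rangle\,n\|x\|_1\sigma$. This gives the update of $k_t$.

The formulas for $Z_B^t$ and $\delta_t^i$ follow from $\sigma^\top\sigma=r$, $\ \sigma^\top z=r\kappa\mu$ and $\alpha r\eta\kappa=\lambda^2\|x\|_1$. ∎

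### A.4 Init[B]: Theorems and Corollaries

Put $\theta=r/(\alpha n)$ and $\lambda=\alpha\eta n/\tau$, so that $\eta r=\lambda\tau\theta$. Let $Q_t=\tau B_t$. Then $Q=Q_0$ has i.i.d. $\mathcal N(0,1/n)$ entries. Write $A_t=\eta\mathsf A_t^\top$ and $V_t=\frac\lambda n\mathsf A_t^\top X\in\mathbb R^{r\times m}$. By Lemma A.1(a) and (1),
$$Z_B^t=Q_tV_t,\qquad\|V_t\|\le MKt\lambda,\qquad\|Q_t-Q\|_{\rm op}\le Mt\eta r.\tag{6}$$
For $P\in\mathbb R^{n\times r}$, $S\in\mathbb R^{n\times m}$ and $V\in\mathbb R^{r\times m}$,
$$\langle S,PV\rangle=\tau^2\langle P^\top S,V\rangle,\qquad\|P^\top S\|\le\tau^{-1}\|P\|_{\rm op}\|S\|.\tag{7}$$
Also, $\|PV\|/(\tau\|V\|)$ lies between the extreme singular values of $P$. The gradient in $A^\top$ at step $t$ is a fixed positive multiple of
$$\hat H_t=\tfrac1mX\big(Q_{t-1}^\top\nabla f(Z_B^{t-1})\big)^\top.\tag{8}$$

**Proof of Theorem 4.8.** Let $H=\hat H_1=\Gamma^\top Q$. By (F1) and (F2), with probability at least $1-Ce^{-cr}$:

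- the singular values of $Q$ lie in $[1/2,3/2]$;
- $\|Q^\top D\|\le2K$;
- $\|H\|_1\ge1/(2K)$.

This event does not depend on $\eta$, and we work on it. We will use the identity $\langle Q^\top D,V_t\rangle=\lambda\langle H,\mathsf A_t\rangle$, and
$$-\langle D,U\rangle-\tfrac K2\|U\|^2\le f(0)-f(U)\le-\langle D,U\rangle-\tfrac1{2K}\|U\|^2.\tag{9}$$

*A bound for every step.* If $Mt\eta r\le1/4$, the singular values of $Q_t$ lie in $[1/4,7/4]$. Then (6), (7) and (9) give
$$\mathcal R_t\le\tau^2\Big[\Big(2K+\frac{KMt\eta r}\tau\Big)\|V_t\|-\frac{\|V_t\|^2}{32K}\Big].\tag{10}$$
Maximizing over $\|V_t\|$ gives $\mathcal R_t\le C(\tau^2+(t\eta r)^2)$. If $Mt\eta r>1/4$, then (9) gives $\mathcal R_t\le K^3/2\le C(t\eta r)^2$. This proves part 1.

*Small learning rates.* Suppose that $\lambda(1+\theta)\le c_1$, where $c_1$ is small enough that $MT\eta r\le1/4$. For $t\le T$, (6) and (10) give $\mathcal R_t\le C\tau^2\lambda$.

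For the lower bound, note that $\|Z_B^t\|\le C\tau\lambda$. By (6)–(8),
$$\|\hat H_t-H\|\le C\tau^{-1}\big(\|Z_B^{t-1}\|+\|Q_{t-1}-Q\|_{\rm op}\big)\le C\lambda(1+\theta).$$
Apply Lemma A.1(b) with a constant history. For an entry $h$ of $H$ whose actual gradient history is $\hat h$, it gives
$$h\,\Psi_t(\hat h)\ge|h|-2M|\hat h-(h,\dots,h)|_t .$$
Averaging over entries and summing over steps yields $-\langle H,\mathsf A_t\rangle\ge c-C\lambda(1+\theta)$. Hence, by (6), (7) and (9),
$$\mathcal R_t\ge\tau^2\Big[-\lambda\langle H,\mathsf A_t\rangle-\|(Q_t-Q)^\top D\|\,\|V_t\|-C\|V_t\|^2\Big]\ge\tau^2\lambda\big(c-C\lambda(1+\theta)\big).$$
After decreasing $c_1$, we obtain
$$c\tau^2\lambda\le\mathcal R\le C\tau^2\lambda\qquad\text{for all }\lambda\le c_1/(1+\theta).$$
Thus $\sup\mathcal R\ge c\tau^2/(1+\theta)$, and every near-optimal rate has $\lambda\ge c/(1+\theta)$. Since $\eta n=\lambda\tau/\alpha$ and $\alpha\theta=\tau^2$, this proves part 2.

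*Large learning rates.* Because $A_0=0$, we have $Q_1=Q$ and $\mathsf A_1=-\omega_1\operatorname{sign}(H)$. So
$$2K\|V_1\|\ge|\langle Q^\top D,V_1\rangle|=\lambda\omega_1\|H\|_1\ge c\lambda .$$
By (6), (7) and (9), $\mathcal R_1\le\tau^2(C\lambda-c\lambda^2)$ for every $\lambda>0$. Using part 1 for the other steps,
$$\mathcal R\le\tau^2\big(C+C\lambda-c\lambda^2+C\theta^2\lambda^2\big).$$
If $\theta$ is below a small constant, the right side is at most $C\tau^2$, and it is negative for $\lambda\ge C$. Together with the lower bounds above, this proves part 3.

*Full finetuning.* Write $\Delta_t=\eta\mathsf A_t^\top$ and $\lambda=\eta n$. The same argument applies with $Q_t\equiv I_n$, $\tau=1$ and $\theta=0$, all terms involving $Q_t-Q$ being zero. The three initial conditions hold deterministically by Assumption 4.7. ∎

**Proof of Corollary 4.9.** If $\alpha/\tau\to0$ along a subsequence, part 2 gives $\eta n\ge c/(\alpha/\tau+\tau)\to\infty$ there. Otherwise $\alpha\ge c\tau\gg r/n$, and part 3 gives $\eta n\asymp\tau/\alpha$. The last claim also follows from part 3, because $1/n\gg r^{1/2}n^{-3/2}$. ∎

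**Remark A.3.** Let $\alpha=1$, $\eta\asymp1/n$, $r\to\infty$ and $r/n\to0$. Then $\lambda\asymp1/\tau$ and $\lambda\theta\asymp\tau$. Work on the event from the proof of Theorem 4.8.

If $f$ is merely convex, (6) and (7) still give $\mathcal R_t\le-\langle D,Z_B^t\rangle\le C\tau\to0$ for every $t\le T$.

Under Assumption 4.7, take SignSGD, $m=1$, $\omega_t\equiv1$ and $T$ odd, and suppose that no gradient of $A$ has a zero row. Each entry of $V_T$ is then an odd multiple of $\lambda\|X\|_1$, and $\|X\|_1\ge K^{-2}$. So (10) gives $\mathcal R_T\le C\tau-c$. The final iterate is eventually worse than the pretrained model by a constant.

### A.5 Transfer to Full Finetuning

**Proof of Theorem 4.10.**

*Step 1: FFT decouples over rows.* For $y\in\mathbb R^m$, set $a_0=0\in\mathbb R^n$ and
$$v_t=\tfrac\lambda nX^\top a_t,\qquad g_t=\tfrac1mX(v_{t-1}-y),\qquad a_t=a_{t-1}-\omega_t\Psi_t(g_1,\dots,g_t).$$
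Put $\varphi_t(y)=\langle y,v_t\rangle-\frac12\|v_t\|^2$. Under FFT with $\eta=\lambda/n$, row $i$ of $\Delta_t$ is $\eta a_t(Y_{(i)})^\top$, where $Y_{(i)}$ is row $i$ of $Y$. Hence
$$\mathcal R_t^{\rm FFT}(\lambda/n)=\tfrac1n\textstyle\sum_i\varphi_t(Y_{(i)}).$$

For $y\sim\mathcal N(0,\Sigma)$, the variable $\|y\|$ has mean at most $K$ and is a $K$-Lipschitz function of a standard Gaussian vector. Since $|\varphi_t(y)|\le C(1+\|y\|)$, the variable $\varphi_t(y)$ has sub-Gaussian norm at most $C$.

*Step 2: non-degeneracy holds automatically.* For every coordinate $k$ and $t\le T$, we claim that
$$\mathbb P\big(|(g_{1,k},\dots,g_{t,k})|_t\le s\big)\le Cs .$$
The entry $g_{1,k}=-x_k^\top y/m$ is Gaussian with variance at least $K^{-2}$. If $\beta_2>0$, the seminorm is at least $c|g_{1,k}|$, and the claim follows.

For SignSGD with $m=1$, the seminorm equals $|x_k(v_{t-1}-y)|$. The scalar $v_{t-1}$ has the form $\lambda\|X\|_1\sum_{s<t}\omega_s\sigma_s$ with $\sigma_s\in\{-1,0,1\}$. It thus lies in a deterministic set of at most $3^T$ points, and a union bound proves the claim.

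*Step 3: coupling.* Let $O=Q(Q^\top Q)^{-1/2}$ and $S=O^\top Y$. The columns of $O$ are orthonormal and independent of $Y$, so the $r$ rows of $S$ are i.i.d. $\mathcal N(0,\Sigma)$. Run Step 1 on each row $S_{(j)}$. Collect the vectors $a_t$ as the columns of $\bar{\mathsf A}_t$, and the vectors $v_t$ as the rows of $\bar V_t$. Put $d_t=\varepsilon^{5^{-t}}$.

By (F1)–(F3) and Step 2, with probability at least $1-C/r$:

- the singular values of $Q$ are within $2\tau$ of $1$, and $\|Y\|,\|S\|\le2K$;
- the averages of $\varphi_t$ over the rows of $Y$ and over the rows of $S$ are both within $C\varepsilon$ of $\mathbb E\varphi_t(y)$;
- for each $1\le t\le T$, at most a fraction $Cd_{t-1}^{2/5}$ of the $nr$ reference gradient histories have seminorm at most $d_{t-1}^{4/5}$.

We have $Q^\top Y=(Q^\top Q)^{1/2}S$, and $\|Q_t-Q\|_{\rm op}\le C\tau\theta$ by (6). With (7), this gives
$$\|Q_t^\top Q_t-I\|_{\rm op}\le C\varepsilon,\qquad\|Q_t^\top Y-S\|\le C(\tau+\theta)\le C\varepsilon.\tag{11}$$

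*Step 4: induction.* By (8), the LoRA gradient is
$$\hat H_t=\tfrac1mX\big(Q_{t-1}^\top Q_{t-1}V_{t-1}-Q_{t-1}^\top Y\big)^\top .$$
The reference gradient is $\frac1mX(\bar V_{t-1}-S)^\top$. Let $e_t=\|\mathsf A_t-\bar{\mathsf A}_t\|$, so that $e_0=0$ and $\|V_t-\bar V_t\|\le Ce_t$. By (6) and (11), the two gradients differ by at most $C(e_{t-1}+\varepsilon)$. Lemma A.1(c) then gives $e_t\le Cd_t$ by induction.

Finally, by (7),
$$\frac nr\mathcal R_t^{\rm Init[B]}=\langle Q_t^\top Y,V_t\rangle-\tfrac12\langle Q_t^\top Q_tV_t,V_t\rangle .$$
By (11) and the bound on $e_t$, this is within $Cd_t$ of
$$\langle S,\bar V_t\rangle-\tfrac12\|\bar V_t\|^2=\tfrac1r\textstyle\sum_j\varphi_t(S_{(j)}).$$
This average and $\mathcal R_t^{\rm FFT}(\lambda/n)$ are both within $C\varepsilon$ of $\mathbb E\varphi_t(y)$. Since $d_t\le\varepsilon^\nu$, the theorem follows. ∎
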